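# A SHORT PROOF OF THE CHARACTERIZATION OF ESSENTIAL GRAPHS FOR ACYCLIC DIGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov-equivalence class of acyclic digraphs (ADG's) is represented by its essential graph, which retains the arrows common to all members of the class. Andersson, Madigan and Perlman characterized essential graphs by four graphical conditions. Here both directions of their theorem are proved by deleting one vertex at a time. The key observation concerns the vertices that are sinks in some member of the class: if these are pairwise adjacent, then they come last in every topological ordering of every member. The proof is self-contained. The only fact about chordal graphs that it requires is the existence of one simplicial vertex.

*Key words and phrases.* Acyclic digraph, Markov equivalence, essential graph, potential sink.

## 1. Introduction.

Distinct acyclic digraphs (ADG's) can impose the same conditional independences on a multivariate distribution. Verma and Pearl (1990) and Frydenberg (1990) determined when this happens, and Verma and Pearl proposed representing each equivalence class by one partially directed graph, now called the essential graph or CPDAG. To search among statistical models rather than among digraphs, one needs to know which graphs arise in this way. The answer is the main theorem of Andersson, Madigan and Perlman [(1997), Theorem 4.1], which is also Theorem 4.1 below.

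The original proof introduces an auxiliary chain graph and establishes seven preliminary facts, two of them by inductions that shorten cycles case by case. It then constructs members of the class by orienting chordal graphs with maximum cardinality search, started from prescribed vertices or complete sets. Hauser and Bühlmann (2012) follow a similar plan in their extension to interventions.

Other routes to the structure of essential graphs are known. Meek (1995) closes a graph under orientation rules, analyzes each arrow according to the rule that produced it, and uses join trees to orient each remaining edge in both directions. Chickering (1995) first shows that equivalent ADG's are connected by single edge reversals. Studený (2004) and Roverato (2005) enlarge the class to include certain chain graphs and reach the essential graph by merging their components.

The proof given here needs no auxiliary class of chain graphs, no orientation rules, no sequences of reversals and no theory of orientations of chordal graphs. It rests on two short lemmas about *potential sinks*, the vertices that are sinks in at least one member of the class. By the first, deleting a potential sink does not disturb the rest of the essential graph. An inductive argument can therefore assume that every potential sink lies in the small configuration under study. The second lemma then determines the edges at those vertices.

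Several ingredients come from earlier work. Removal of potential sinks is the basis of the algorithm of Dor and Tarsi (1992); also see Wienöbst, Bannach and Liśkiewicz (2021). Sink deletion is used as a method of proof by Chickering (2002) and by Boege, Kubjas, Misra and Solus (2024), and Lemma 3.1 is essentially known [cf. Burkovskaya and Starkov (2026), Lemma 8]. The statement of Proposition 4.1 is due to Meek [(1995), Lemma 1 and Theorem 3]; compare Chickering [(1995), Lemma 3]. The interchange of two vertices in the proof of Proposition 4.2 is a form of Chickering's covered edge reversal, and the four cases that end Section 4 are adapted from the original proof. What appears to be new is Lemma 3.2, together with its use to derive both propositions. No result of these papers is assumed in the proofs.

Section 2 describes the essential graph in terms of vertex orderings. The two lemmas occupy Section 3, and the characterization is stated and proved in Section 4. Graph-theoretic terminology and the existence of simplicial vertices are covered in the Appendix.

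## 2. Markov equivalence and admissible orderings: the essential graph $D^*$.

A *vee* in a graph is a triple $(x,y,z)$ of distinct vertices such that $y$ is adjacent to both $x$ and $z$, while $x$ and $z$ are nonadjacent. We call $y$ its *middle* and $x,z$ its *ends*. The vee is an *immorality* if $x\to y\leftarrow z$.

For ADG's $D$ and $D'$ on a vertex set $V$, write $D'\sim D$ if their skeletons coincide and their immoralities coincide. By the theorem of Verma and Pearl (1990) and Frydenberg (1990), this relation is Markov equivalence. That theorem serves here only to give $\sim$ its statistical meaning.

**Definition 2.1.** The *essential graph* $D^*$ has the skeleton of $D$. It contains the arrow $a\to b$ when every $D'\sim D$ does so, and its remaining edges are lines.

Every arrow of $D^*$ is thus an arrow of $D$, and the two graphs have the same immoralities.

**Definition 2.2.** A total ordering of $V$ is *admissible* for $D$ if, for every vee of $D$, the middle comes after both ends exactly when the vee is an immorality of $D$.

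Equivalently, directing each edge from its earlier to its later vertex produces some $D'\sim D$. Since every ADG has a topological ordering, every $D'\sim D$ is produced in this way. Hence, for adjacent vertices $a$ and $b$,

$$
a\to b\in D^*\iff a\text{ precedes }b\text{ in every admissible ordering.}\tag{2.1}
$$

## 3. The potential sinks of $D$.

**Definition 3.1.** A vertex $v$ of an ADG $D$ is a *potential sink* if every vee with middle $v$ is an immorality and no vee with end $v$ is an immorality. The set of potential sinks is denoted by $S(D)$.

**Lemma 3.1.** *Let $D$ be an ADG.*

(i) *The last vertex of an admissible ordering belongs to $S(D)$. In particular, $S(D)\neq\varnothing$.*

(ii) *Let $v\in S(D)$. Appending $v$ to an admissible ordering for $D-v$ gives an admissible ordering for $D$. No arrow of $D^*$ leaves $v$, and*

$$
(D-v)^*=D^*-v.\tag{3.1}
$$

**Proof.** For an ordering that ends with $v$, the requirement of Definition 2.2 on the vees containing $v$ says precisely that $v\in S(D)$. The other vees are those of $D-v$. This proves (i) and the first assertion of (ii), and so by (2.1) no arrow of $D^*$ leaves $v$.

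Conversely, deleting $v$ from any admissible ordering for $D$ leaves an admissible ordering for $D-v$. The admissible orderings for $D-v$ are therefore exactly the restrictions of those for $D$, and (3.1) follows from (2.1). $\square$

**Lemma 3.2.** *Suppose that $S:=S(D)$ is complete. If $x\notin S$ is adjacent to some vertex of $S$, then $x\to t\in D^*$ for every $t\in S$.*

**Proof.** No vee contains two vertices of $S$. Being adjacent, they would be its middle and one of its ends, so the vee both would and would not be an immorality. It follows that each vertex outside $S$ is adjacent either to all of $S$ or to none of $S$.

Take any admissible ordering, and let $s$ be its first vertex belonging to $S$. Move the other vertices of $S$ to the positions immediately after $s$. We claim that the new ordering is admissible. Vees that avoid $S$ are unaffected. If a vee contains $t\in S$, then replacing $t$ by $s$ gives a vee again, and by Definition 3.1 both are immoralities or neither is. Moreover, $t$ is now placed relative to the other two vertices just as $s$ was originally. This proves the claim.

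By Lemma 3.1(i) the new ordering ends in $S$, so no vertex outside $S$ came after $s$. Thus in every admissible ordering all of $V\setminus S$ precedes all of $S$. Now apply (2.1). $\square$

## 4. Characterization of the essential graph $D^*$.

The results are stated first, and the proofs follow. The next definition is that of Andersson, Madigan and Perlman (1997).

**Definition 4.1.** An arrow $a\to b$ of a graph $G$ is *strongly protected* if $G$ also contains one of the following:

(a) an arrow $c\to a$, with $c$ and $b$ nonadjacent;

(b) an arrow $c\to b$, with $c$ and $a$ distinct and nonadjacent;

(c) two arrows $a\to c\to b$;

(d) edges $a-c_1\to b$ and $a-c_2\to b$, with $c_1$ and $c_2$ distinct and nonadjacent.

**Proposition 4.1.** *If $a\to b\in D^*$ and $b-c\in D^*$, then $a\to c\in D^*$.*

**Proposition 4.2.** *All arrows of $D^*$ are strongly protected in $D^*$.*

**Theorem 4.1** [Andersson, Madigan and Perlman (1997)]. *The essential graphs of ADG's are exactly the graphs $G$ such that*

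(i) *$G$ has no directed cycle, that is, $G$ is a chain graph;*

(ii) *each chain component of $G$ induces a chordal graph;*

(iii) *$G$ has no induced subgraph $a\to b-c$;*

(iv) *all arrows of $G$ are strongly protected in $G$.*

**Remark 4.1.** Applied to an undirected chordal graph, the theorem shows that any edge can be given either direction in some acyclic orientation without immoralities. This fact is an input to the original proof and to Meek's argument. Here it is a consequence.

**Proof of Proposition 4.1.** Use induction on $|V|$. If some potential sink lies outside $\{a,b,c\}$, delete it and apply (3.1) and the induction hypothesis.

Otherwise $\varnothing\ne S(D)\subseteq\{b,c\}$, because an arrow of $D^*$ leaves $a$. Thus $S(D)$ is complete. By Lemma 3.2 no line joins $S(D)$ to its complement, so $S(D)=\{b,c\}$. The same lemma, with $x=a$, gives $a\to c\in D^*$. $\square$

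**Proof of Proposition 4.2.** Again use induction on $|V|$, and let $a\to b\in D^*$. If $D$ has a potential sink $v\ne b$, then $v\neq a$ by Lemma 3.1(ii). The arrow is strongly protected in $(D-v)^*=D^*-v$, hence in $D^*$.

We may therefore assume that $S(D)=\{b\}$. By Lemma 3.2, every edge of $D^*$ at $b$ is an arrow into $b$. Put $T:=S(D-b)$, which is nonempty. Since $(D-b)^*=D^*-b$, Lemmas 3.1 and 3.2 applied to $D-b$ describe edges of $D^*$.

For $t\in T$, two applications of Lemma 3.1(ii) give an admissible ordering for $D$ ending with $t,b$. Interchanging these two vertices destroys admissibility, because $t\notin S(D)$. Hence one of them is the middle, and the other an end, of some vee. That is,

$$
\text{each }t\in T\text{ is adjacent to }b,\text{ and some third vertex is adjacent to exactly one of }t,b.\tag{4.1}
$$

Suppose that $a\to b$ satisfies none of (a)–(d) in $D^*$. Any $t\in T\setminus\{a\}$ has $t\to b$ by (4.1), so it is adjacent to $a$ because (b) fails. This edge is not $a\to t$, because (c) fails, and it is not $t\to a$, by Lemma 3.1(ii). Thus

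$$
a-t\to b\quad\text{for every }t\in T\setminus\{a\}.
$$

Any two such vertices $t$ are adjacent, because (d) fails, so $T$ is complete. By Lemma 3.2 no line joins $T$ to its complement, and therefore $a\in T$.

By (4.1), some third vertex $c$ is adjacent to exactly one of $a,b$. If it is adjacent to $b$ only, then $c\to b$ and (b) holds. If it is adjacent to $a$ only, then $c\notin T$ by (4.1), so $c\to a$ by Lemma 3.2 and (a) holds. Either case is a contradiction. $\square$

**Proof of Theorem 4.1** (necessity). Let $G=D^*$. Conditions (iii) and (iv) follow from Propositions 4.1 and 4.2.

If (i) fails, take a shortest directed cycle in $G$. It contains an arrow by definition, and a line because $D$ is acyclic. Hence it has two consecutive steps $a\to b-c$, and $a\to c\in G$ by Proposition 4.1. The next step of the cycle cannot then lead from $c$ to $a$, so the cycle has length at least four. Omitting $b$ gives a shorter directed cycle, a contradiction.

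By (i), all edges within a chain component are lines. If they formed a chordless cycle of length at least four, the vertex of that cycle coming last in an admissible ordering would form an immorality with its two neighbors on the cycle. Two of the lines would then be arrows of $D^*$. This proves (ii).

(Sufficiency.) Let $G$ satisfy (i)–(iv). We use induction on the number of vertices, the case of at most one vertex being trivial. Choose a chain component $\tau$ that no arrow leaves, and a simplicial vertex $v$ of $G_\tau$; both exist, as shown in the Appendix.

The graph $G-v$ inherits (i)–(iii). It also inherits (iv), because an arrow leaves each of the vertices $c,c_1,c_2$ in Definition 4.1, so none of them can be $v$. Hence $G-v=D_0^*$ for some ADG $D_0$. Form an ADG $D$ by adding to $D_0$ the vertex $v$ and an arrow $x\to v$ for each $x$ adjacent to $v$ in $G$. Then $v\in S(D)$. The graphs $G$ and $D^*$ have the same skeleton, and they share the following properties.

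(P1) *Deleting $v$ leaves $D_0^*$, and no arrow leaves $v$.* For $D^*$ this is Lemma 3.1(ii).

(P2) *Every vee with middle $v$ is an immorality.* For $D^*$ this holds because it holds for $D$. In $G$, such a vee cannot have two lines, since $v$ is simplicial in $G_\tau$, and cannot have exactly one line, by (iii).

(P3) *Conditions (i), (iii) and (iv) hold.* For $D^*$ this was proved above.

Suppose that $G\ne D^*$. By (P1), there is a vertex $a$ such that one of the two graphs contains $a\to v$ and the other contains $a-v$. Fix an admissible ordering for $D_0$ and take the last such $a$. Call the graph with the arrow $H$ and the graph with the line $H'$. By (P3), $a\to v$ is strongly protected in $H$, which leaves four cases.

(a) If $c\to a\in H$ with $c,v$ nonadjacent, then $c\to a-v$ is an induced subgraph of $H'$, contrary to (iii).

(b) If $(a,v,c)$ is a vee, then $a\to v\in H'$ by (P2), contrary to $a-v\in H'$.

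(c) If $a\to c\to v$ in $H$, then $a\to c\in D_0^*$, so $c$ comes after $a$. By the choice of $a$, we have $c\to v\in H'$. Then $a\to c\to v-a$ is a directed cycle in $H'$, contrary to (i).

(d) If $a-c_1\in H$ and $(c_1,v,c_2)$ is a vee, then $c_1\to v\in H'$ by (P2). Then $a-c_1\to v-a$ is a directed cycle in $H'$, contrary to (i).

Therefore $G=D^*$. $\square$

## APPENDIX

**Graphs.** All graphs are finite and have no loops. Two distinct vertices $a,b$ are either nonadjacent or joined by exactly one edge, which is a *line* $a-b$ or one of the *arrows* $a\to b$, $b\to a$. The arrow $a\to b$ *leaves* $a$. The *skeleton* is obtained by replacing every arrow with a line. We write $G_A$ for the subgraph induced by $A$, and $G-v$ for the subgraph induced by the vertices other than $v$. A set of pairwise adjacent vertices is *complete*.

A *directed cycle* is a sequence $a_0,a_1,\dots,a_n=a_0$, with $n\geq3$ and $a_1,\dots,a_n$ distinct, in which each step is $a_{i-1}\to a_i$ or $a_{i-1}-a_i$ and at least one step is an arrow. A *chain graph* is a graph with no directed cycle, and an *ADG* is a chain graph with no lines. The *chain components* are the vertex sets of the connected components that remain when all arrows are erased.

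Say that $x$ *reaches* $y$ if one can pass from $x$ to $y$ along zero or more lines and forward arrows. If $x\to y$ in a chain graph, then $y$ does not reach $x$. Thus no arrow joins two vertices of one chain component. Also, $y$ reaches strictly fewer vertices than $x$, whereas vertices of one chain component all reach the same set. Hence, if a vertex reaches the fewest vertices, no arrow leaves any member of its chain component.

An undirected graph is *chordal* if it has no chordless cycle of length four or more. A vertex is *simplicial* if its neighbors form a complete set. The following lemma is classical, and a known argument for it is included so that nothing need be taken on trust.

**Lemma A.1** [Dirac (1961)]. *A nonempty chordal graph $U$ has a simplicial vertex.*

**Proof.** Use induction on the number of vertices. If $U$ is complete, any vertex will do. Otherwise there is a nonempty connected set $C$ for which the set $R$ of vertices neither in $C$ nor adjacent to $C$ is nonempty; a suitable single vertex is an example. Take $C$ maximal, and let $B$ be the set of vertices outside $C$ that are adjacent to $C$.

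Each $x\in B$ is adjacent to all of $R$, since otherwise $x$ could be added to $C$. Furthermore, $B$ is complete. Indeed, if $x,y\in B$ were nonadjacent, a shortest path from $x$ to $y$ with interior in $C$, closed up through a vertex of $R$, would be a chordless cycle of length at least four.

By induction $U_R$ has a simplicial vertex. Its neighbors in $U$ are its neighbors in $R$ together with $B$, so it is simplicial in $U$. $\square$
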